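# What to Retain from the Past Graph: Exact Limits of Spectral Transfer at Every Bit Rate in Gaussian Spiked Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based forecasters keep a compressed description of the past and use it to anticipate the structure of a future graph. We determine the best description, among all encoders, that uses $R>0$ nats per node pair. The setting is a Gaussian spiked model of fixed rank on $N\to\infty$ nodes, with correlated past and future latent positions. The history is either a weighted graph away from its spectral threshold or a window of raw observations below that threshold. We obtain exact variational formulas for the information retained, the log loss of forecasting the future graph, and the error of estimating the future subspace. For each criterion, an optimal encoder spends almost all of its budget on a quantized *resolvent* of the past graph. For a weighted past graph, the formulas become explicit at high rates. If neither graph reveals its subspace alone, the rate needed for transfer vanishes like $(1-\lambda)^4$ as the past signal strength $\lambda$ rises to its threshold. The optimal encoders search an exponentially large codebook.

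## 1 Introduction

A forecaster rarely carries its whole history forward. It keeps a representation, and what that representation omits is lost to every later step. SpecBridge (Anonymous, 2026), a recent method for power outage forecasting, makes this choice concrete. It turns historical observations into similarity graphs, keeps a few eigenvectors of each, and aligns them with those of a future graph. Its analysis follows Guo et al. (2026) and bounds the error of this particular procedure. Two questions about the choice itself remain.

*Which aspects of the history should be retained?* One could keep leading eigenvectors, a thresholded graph, rounded edge weights, or the output of a learned encoder. Comparing them requires a limit that applies to all of them.

*How much must be retained before transfer helps?* Two graphs can each be too noisy to reveal a latent subspace and still reveal it together. Their leading eigenvectors are then asymptotically orthogonal to the signal, so the useful information lies elsewhere in the spectrum.

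We answer both questions in the Gaussian spiked model of Section 3.1. The contributions are as follows.

(1) **A reduction from encoders to covariance matrices.** Every summary can be refined, at negligible cost, so that the resulting posterior is nearly Gaussian.

(2) **Exact limits at every positive rate.** One functional gives the optimal retained information, forecasting loss and transfer error, together with encoders that attain them.

(3) **Explicit costs.** For a weighted past graph, we evaluate the limits at high rates and near the spectral threshold. Near the threshold, the optimal encoder needs a vanishing fraction of the rate required by the standard Gaussian model of entrywise compression.

## 2 Related Work

**Spectral transfer.** Fan et al. (2019) and Guo et al. (2026) aggregate local eigenspaces. Baharav et al. (2025) compute the exact performance of stacking singular vectors and compare it with pooling the data. Yang, Sen and Lu (2026) obtain sharp spectral thresholds for several uncompressed spiked Wigner matrices. Lower bounds under communication or memory constraints are known for related planted problems (Dudeja & Hsu, 2024; Garg et al., 2026), and they concern orders of magnitude. We are not aware of an earlier exact optimum over all encoders at a constant number of bits per entry.

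**Task-oriented compression.** The information bottleneck (Tishby et al., 1999) is solved for jointly Gaussian variables (Chechik et al., 2005), including the past and future of a linear system (Creutzig et al., 2009). There the data determine a posterior mean. Here they determine a random posterior covariance. Banerjee et al. (2005) connect the bottleneck with Bregman rate–distortion theory, which we also use. Kipnis and Reeves (2021) show that spherical codes behave like additive Gaussian noise in estimation problems, and this supplies our benchmark. Our reduction combines the idea of pinning (Montanari, 2008) with an inequality of Ledoux, Nourdin and Peccati (2015). Our closed forms are matrix versions of Shannon's lower bound.

## 3 Methodology

**Notation and Problem Statement.** The rank $K$ and all model parameters are fixed as $N\to\infty$. Put $n=N^2/2$ and $\tau(A)=\operatorname{tr}(A)/N$. A GOE matrix has density proportional to $e^{-N\operatorname{tr}W^2/4}$. We write $\mathcal N(m,S)$ for the Gaussian law on $N\times K$ matrices with mean $m$ and independent columns of covariance $S$. A *summary of rate $R$* is a possibly randomized function $M$ of the history that takes at most $e^{nR}$ values. We seek the best summary of each rate.

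### 3.1 Past and Future Graphs

Let $X_p$ and $X'$ be independent $\mathcal N(0,I)$ matrices, and set
$$X_f=\varrho X_p+\sqrt{1-\varrho^2}\,X',\qquad \varrho\in(0,1].$$
Let $\Pi_p,\Pi_f$ project onto the column spaces of $X_p,X_f$. The future graph is $A_f=\sqrt{\lambda_f}\,\Pi_f+W_f$, where $\lambda_f>0$ and $W_f$ is an independent GOE matrix. The history $Y$ has one of two forms.

- **(G) Weighted graph.** $Y=A_p=\sqrt\lambda\,\Pi_p+W_p$, with independent GOE noise, $\lambda>0$ and $\lambda\ne1$.
- **(W) Raw window.** Given $X_p$, $Y$ consists of $L$ independent centered Gaussian vectors $y_i$ with covariance $I+\beta\Pi_p$. Here $\beta>0$, $L/N\to\alpha>0$ and $\lambda:=\alpha\beta^2<1$. We put $A_p=N^{-1}\sum_i y_iy_i^\top$.

In (W), any thresholded similarity graph on the $N$ nodes, built from the window, is a summary of rate $\log2$. Its edges may be arbitrarily dependent.

We evaluate a summary by
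$$\mathcal I_N=\frac{I(X_f;M)}N,\qquad \mathcal L_N=\frac{I(X_f;A_f\mid M)}N,\qquad \mathcal E_N=\mathbb E\big\|\Pi_f-\mathbb E[\Pi_f\mid M,A_f]\big\|_F^2 .$$
The first is the information retained about the future positions. The second is the log loss per node of the best forecast of $A_f$, in excess of an oracle that knows $X_f$. The third is the transfer error once $A_f$ is observed.

### 3.2 Resolvent Construction

Define
$$H=(1+\lambda)I-\sqrt\lambda A_p\ \text{ in (G)},\qquad H=(1+\alpha\beta)I-\tfrac{\beta}{1+\beta}A_p\ \text{ in (W)}.$$
The limiting spectral law of $H$ has compact support in $(0,\infty)$. Let $\mu_p$ be its image under $h\mapsto1/h$.

We use a regularized version $\Sigma_p$ of $H^{-1}$. Keep the eigenvectors of $H$. Replace each ordered eigenvalue by its expectation, clip it to the convex hull of the limiting support, and invert. Bases of repeated eigenspaces are chosen uniformly at random, and this choice is counted as part of $Y$. Finally, set
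$$\Sigma=\varrho^2\Sigma_p+(1-\varrho^2)I .$$
Then $\Sigma$ is a Haar rotation of a deterministic matrix. Denote its limiting spectral law by $\mu$, the mean of $\mu$ by $\bar\mu$, and the convex hull of its support by $\mathcal K$. We will see that $\bar\mu=1-\varrho^2(1-1/\lambda)_+$.

### 3.3 Spectral Alignment with a Codebook

For a convex $\phi\in C^1(\mathcal K)$ and a symmetric $T$ with spectrum in $\mathcal K$, define the alignment score
$$\ell_\phi(\Sigma,T)=\tau\big(\phi(T)+\phi'(T)(\Sigma-T)\big).$$
If the spectral laws of deterministic matrices $T_N$ converge to a law $\nu$ on $\mathcal K$, the limit
$$\Lambda_\nu(t)=\lim_{N\to\infty}\frac1n\log\mathbb E\,e^{nt\,\ell_\phi(\Sigma,T_N)}$$
exists and depends only on $t,\phi,\nu,\mu$. Up to a linear term, it is the limiting spherical integral of Guionnet and Zeitouni (2002). Put
$$\Phi_R(\phi)=\sup_{\nu}\ \inf_{t>0}\ \frac{R+\Lambda_\nu(t)}{t}. \tag{1}$$

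**Resolvent encoder.** The codebook consists of rotations of one matrix $T_N$. The encoder stores the index of the codeword with the largest score. It adds $O(N\log^2N)$ nats, describing the leading eigenvectors of $A_p$ (if $\lambda>1$) and a few draws from $\mathcal N(0,\Sigma)$.

**Theoretical guarantees.** The first result explains why no other kind of encoder does better. It does not depend on the model.

**Proposition 1 (Gaussian refinement).** *Let $S$ be a random $d\times d$ matrix with $aI\preceq S\preceq bI$, where $a>0$, and let $M$ be any random variable. Given $(S,M)$, let $Z_0,Z_1,\dots$ be independent centered Gaussian vectors with covariance $S$. Put $M_j=(M,Z_1,\dots,Z_j)$ and $T_j=\mathbb E[S\mid M_j]$. For every $k\ge1$, some $0\le j<k$ satisfies*
$$\mathbb E\,\mathrm{KL}\big(P_{Z_0\mid M_j}\,\|\,N(0,T_j)\big)\le \frac{b^2}{a^2}\cdot\frac{d\log(1+k)}{2k}.$$

For $q\in[0,1]$, define the convex functions
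$$\chi_q(s)=-\log(1+\lambda_fqs),\qquad \psi_q(s)=-\frac{s}{1+\lambda_fqs}.$$

**Theorem 1 (Exact limits).** *In model (G) or (W), fix $R>0$. Optimizing over all summaries of rate $R$,*
$$\sup\mathcal I_N\to\mathcal I(R):=\frac K2\,\Phi_R(-\log),$$
$$\inf\mathcal L_N\to K\min_{q\in[0,1]}\Big\{\frac{\lambda_f}4(1-q)^2-\frac12\Phi_R(\chi_q)\Big\},$$
$$\inf\mathcal E_N\to K(1-q_R^2),\qquad q_R:=\max\{q\in[0,1]:q\le1+\Phi_R(\psi_q)\}.$$
*Each limit is attained by a sequence of resolvent encoders, with $\phi$ chosen for that criterion. If $\lambda<1$, then*
$$q_R>0\iff\lambda_f\,\Phi_R(s^2)>1. \tag{2}$$

The trivial estimator has error tending to $K$. Thus $R^\star=\inf\{R>0:q_R>0\}$ is the rate at which nontrivial recovery of the future subspace begins.

For the explicit formulas, let $0<\lambda<1$ and define
$$Q(g)=(1+g)(1+\lambda g),\qquad p(g)=Q(g)(1+\lambda+\lambda g),$$
$$D_c(\lambda)=\max_{r>\lambda^{-1/2}}\frac{\lambda r^2-1}{Q(r)^2p'(r)},\qquad y_c(\lambda)=\max_{r>\lambda^{-1/2}}\frac{\lambda r^2-1}{Q(r)\,(3\lambda r^2+(1+\lambda)r-1)}.$$

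**Theorem 2 (Explicit costs).** *Consider model (G).*

*(i) Let $\varrho=1$ and $\kappa=\min(\lambda,1/\lambda)$. Suppose that $R>0$ can be written as*
$$R=\frac12\log\frac\kappa y-\frac\kappa2-\sum_{j\ge1}\frac{y^j}{j(j+2)}\quad\text{with }0<y\le y_c(\kappa).$$
*This holds for every $R\ge2$. Then*
$$\mathcal I(R)=\frac K2\Big(\log\max(\lambda,1)+\frac\kappa2-\sum_{j\ge1}\frac{y^j}{j(j+1)}\Big).$$

*(ii) Let $\lambda,\lambda_f<1$, and put $D^\star=\dfrac{\lambda}{1-\lambda}-\dfrac{1-\lambda_f}{\varrho^4\lambda_f}$. If $D^\star\le0$, then $R^\star=\infty$. Otherwise*
$$R^\star\ge\frac12\log\frac{\lambda}{D^\star}-\lambda,$$
*with equality whenever $D^\star\le D_c(\lambda)$.*

*(iii) For fixed $\varrho$ and $\lambda_f<1$, we have $R^\star\asymp(1-\lambda)^4$ as $\lambda\uparrow1$.*

**Remark 1 (Scope).** The encoder knows the model parameters and sees the history, but not the realized future graph. The converse bounds place no restriction on computation. The results are asymptotic and make no claim about SpecBridge on outage data. Proofs are in Appendix A.

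## 4 Comparison with Entrywise Compression

The standard model of compressing $A_p$ in Frobenius norm is the Gaussian test channel. It adds GOE noise so that $R$ nats per entry remain, which lowers the signal strength to $\lambda(1-e^{-2R})$. When $\varrho=1$, the strengths of independent graphs add. For model (G) with $\varrho=1$ and $\lambda,\lambda_f<1<\lambda+\lambda_f$, Theorem 2 therefore gives the following comparison.

| Quantity | Gaussian test channel | Optimal summary |
|---|---|---|
| Information lost per node, $R\to\infty$ | $\frac K4\lambda e^{-2R}$ | $\sim\frac K4\lambda e^{-\lambda}e^{-2R}$ |
| Transfer rate, when $D^\star\le D_c$ | $\frac12\log\frac{\lambda}{\lambda+\lambda_f-1}$ | $\frac12\log\frac{\lambda(1-\lambda)\lambda_f}{\lambda+\lambda_f-1}-\lambda$ |
| Transfer rate, $\lambda\uparrow1$ | $\to\frac12\log\frac1{\lambda_f}$ | $\asymp(1-\lambda)^4$ |

Entrywise compression treats all eigenvectors alike. The resolvent weights each one by the posterior variance of the signal in its direction. Near the threshold, this directs the budget to a thin band of eigenvectors at the spectral edge.

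## 5 Conclusion & Limitations

In these Gaussian models, the best summary of the past at any positive rate is a quantized resolvent, supplemented by leading eigenvectors when they are informative. Its value for forecasting and transfer is given exactly by (1).

**Limitations and Future Work.** Outside the ranges in Theorem 2, the answer remains variational. We do not give a polynomial-time optimal encoder. We also do not treat $\lambda=1$, raw windows above the threshold, Bernoulli observation models, or several views compressed separately.

## A Theoretical Results

### A.1 Results used

Constants $C,c>0$ do not depend on $N$. We use the following published results.

**(T1) HSI inequality** (Ledoux et al., 2015). Let $x$ be centered with a smooth positive density $f$. Suppose $\mathbb E\langle x,\nabla u(x)\rangle=\mathbb E\langle \mathsf S(x),\nabla^2u(x)\rangle$ for all test functions $u$. Put $\mathsf s=\mathbb E\|\mathsf S-I\|_F^2$ and $\mathsf j=\mathbb E\|\nabla\log f(x)+x\|^2$. Then $\mathrm{KL}(P_x\|N(0,I))\le\frac{\mathsf s}2\log(1+\mathsf j/\mathsf s)$.

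**(T2) Transport.** We have $W_2^2(\pi,\mathcal N(m,S))\le2\|S\|\,\mathrm{KL}(\pi\|\mathcal N(m,S))$ (Talagrand, 1996). If two laws on $\mathbb R^{N\times K}$ have second moments $O(N)$, their entropies after adding standard Gaussian noise differ by $O(\sqrt N\,W_2)$ (Polyanskiy & Wu, 2016).

**(T3) Spherical integrals** (Guionnet & Zeitouni, 2002; see also Belinschi et al., 2022). Let $B,S$ be uniformly bounded real diagonal matrices with convergent spectral laws. For Haar orthogonal $O$ and Haar unitary $U$, the quantities
$$\frac1n\log\mathbb Ee^{n\tau(BOSO^\top)}\quad\text{and}\quad\frac1{N^2}\log\mathbb Ee^{N^2\tau(BUSU^*)}$$
have a common limit, which depends only on the two limiting laws.

**(T4) Log-concavity.** If $S$ has simple spectrum, the eigenvalues of the leading principal minors of $USU^*$ are uniform on a polytope of dimension $\binom N2$ (Baryshnikov, 2001). A log-concave density $f$ on $\mathbb R^d$ satisfies $\operatorname{Var}_f(\log f)\le d$ (Fradelizi et al., 2016).

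**(T5) Spikes** (Baik & Silverstein, 2006; Benaych-Georges & Nadakuditi, 2011; Knowles & Yin, 2013). The limiting spectral law of $A_p$ is the standard semicircle in (G) and the free Poisson law of rate $\alpha$ in (W). If $\lambda<1$, there are no outliers. If $\lambda>1$ in (G), there are exactly $K$, all tending to $\sqrt\lambda+1/\sqrt\lambda$. All squared principal cosines between their eigenspace and the range of $\Pi_p$ then tend to $1-1/\lambda$.

**(T6) Low-rank inference** (Chen et al., 2022, Theorem 1.1, in its convex dual form). Let $V\in\mathbb R^{N\times K}$ be random with $\|V\|_F^2\le NK$. For $u\ge0$ and $\Gamma\succeq0$, observe $\sqrt u\,VV^\top/N+W$ and $V\Gamma^{1/2}+Z$, with independent GOE and standard Gaussian noise. Let $F_N(u,\Gamma)$ be $1/N$ times the observed log likelihood ratio against pure noise. Suppose that $\mathbb EF_N(0,\cdot)$ converges pointwise to a $C^1$ function $f$, and that $\mathbb E\sup|F_N-\mathbb EF_N|^2\to0$ on compact sets. Then, for $u>0$,
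$$\mathbb EF_N(u,0)\to\sup_{\Gamma\succeq0}\big\{f(\Gamma)-\|\Gamma\|_F^2/(4u)\big\}.$$

**(T7) Volumes** (Voiculescu's formula; Ben Arous & Guionnet, 1997; Hiai & Petz, 2000). Put $\mathsf e(\mu)=\iint\log|s-s'|\,d\mu\,d\mu$ and $\mathcal Z_N=\int e^{-N\operatorname{tr}A^2/4}dA$. Fix a compact interval whose interior contains the support of $\mu$. Let $\Omega_\delta$ be the set of symmetric matrices with spectrum in that interval and spectral law within $\delta$ of $\mu$ in $W_2$. Then
$$n^{-1}\log(\operatorname{vol}\Omega_\delta/\mathcal Z_N)\to\mathsf e(\mu)+\tfrac34$$
as $N\to\infty$ and then $\delta\to0$.

**(T8) Free convolutions** (the Pastur and Marchenko–Pastur equations; see Hiai & Petz, 2000). Write $G_\nu(z)=\int(z-s)^{-1}d\nu$ and $\mathcal M_\nu(z)=zG_\nu(z)-1$. Let bounded matrices $T_N$ have limiting spectral law $\nu$.

- The limiting law $\mu$ of $T_N+\sqrt D\,W$ is characterized near infinity by $G_\mu(z)=G_\nu(z-DG_\mu(z))$.
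- For a Wishart matrix with mean $T_N\succ0$ and $\lfloor N/y\rfloor$ degrees of freedom, the equation is $\mathcal M_\mu(z)=\mathcal M_\nu\big(z/(1+y\mathcal M_\mu(z))\big)$.

The case $T_N=I$, $y<1$ gives the law $\mathrm{MP}_y$, for which
$$-\int\log s\,d\mathrm{MP}_y=\sum_{j\ge1}\frac{y^j}{j(j+1)},\qquad \mathsf e(\mathrm{MP}_y)=\frac{\log y}2-\frac14-\sum_{j\ge1}\frac{y^j}{j(j+1)(j+2)}.$$
A semicircle law of variance $v$ has $\mathsf e=\frac12\log v-\frac14$.

### A.2 Proof of Proposition 1

The matrices $T_j$ form a martingale with $\|T_j\|_F^2\le db^2$. Hence some $j<k$ has $\mathbb E\|T_{j+1}-T_j\|_F^2\le db^2/k$.

Condition on $M_j$. Put $x=T_j^{-1/2}Z_0$ and $\tilde S=T_j^{-1/2}ST_j^{-1/2}$. Gaussian integration by parts given $S$ shows that (T1) applies with $\mathsf S(x)=\mathbb E[\tilde S\mid x,M_j]$. Since $Z_0$ and $Z_{j+1}$ are exchangeable,
$$\mathbb E\,\mathsf s\le a^{-2}\,\mathbb E\|T_{j+1}-T_j\|_F^2\le\frac{db^2}{a^2k}.$$
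The score of $x$ is $-\mathbb E[\tilde S^{-1}x\mid x,M_j]$. Jensen's inequality and $\mathbb E[\tilde S\mid M_j]=I$ give
$$\mathsf j\le\mathbb E[\operatorname{tr}(\tilde S-2I+\tilde S^{-1})\mid M_j]\le db/a.$$
The bound in (T1) increases in both arguments and is concave in $\mathsf s$. Averaging over $M_j$ proves the claim. ∎

### A.3 Proof of Theorem 1

#### A.3.1 The full posterior is nearly Gaussian

**Lemma 1.** *There is a function $m=m(Y)$ with $e^{O(N\log N)}$ values and $m^\top m/N\to(1-\bar\mu)I_K$ uniformly, and a random orthogonal $K\times K$ matrix $J$ with $N^{O(1)}$ values, such that*
$$\mathbb E\,\mathrm{KL}\big(P_{X_fJ\mid Y}\,\|\,\mathcal N(m,\Sigma)\big)=o(N).$$

*Proof.* We will choose $J$ as a function of $(X_p,Y)$. Then $X'J$ is an independent standard Gaussian matrix. By data processing, it suffices to treat $\varrho=1$ and then multiply $m$ by $\varrho$.

Write $h$ for differential entropy and $\bar X=X_pJ-m$. We have
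$$h(X_pJ\mid Y)\ge h(X_p\mid Y,J)\ge\tfrac{NK}2\log(2\pi e)-I(X_p;Y)-O(\log N).$$
Expanding the divergence, it is enough to prove
$$I(X_p;Y)\le-\frac{NK}2\int\log s\,d\mu_p+o(N),\qquad \mathbb E\operatorname{tr}(\bar X^\top\Sigma_p^{-1}\bar X)=NK+o(N). \tag{3}$$
In both models $\mathbb E[X_pX_p^\top\mid\Pi_p,Y]=N\Pi_p$ and $\mathbb E\operatorname{tr}(\Pi_pH)\to K$. Therefore $\mathbb E\operatorname{tr}(X_p^\top HX_p)=NK+o(N)$. The normalized quantities below have bounded moments, so limits in probability pass to expectations.

*Case $\lambda<1$.* Take $m=0$ and $J=I$. Gaussian concentration of eigenvalues and (T5) give $\|\Sigma_p^{-1}-H\|\to0$. This proves the second part of (3).

Let $\mathsf R$ be the $R$-transform of the limiting law of $A_p$. Then $H=g(zI-A_p)$ with $z=1/g+\mathsf R(g)$, where

- $\mathsf R(x)=x$ and $g=\sqrt\lambda$ in (G);
- $\mathsf R(x)=\alpha/(1-x)$ and $g=\beta/(1+\beta)$ in (W).

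Since $g^2\mathsf R'(g)=\lambda<1$, the Cauchy transform at $z$ equals $g$. Thus $\mu_p$ has mean $1$. Differentiating in $g$ gives
$$\int s^2d\mu_p=\frac1{1-\lambda},\qquad -\int\log s\,d\mu_p=g\mathsf R(g)-\int_0^g\mathsf R .$$
The last expression is $\lambda/2$ in (G) and $\alpha(\beta-\log(1+\beta))$ in (W). The information $I(X_p;Y)$ is at most the divergence of $P_{Y\mid X_p}$ from pure noise. That divergence is $NK\lambda/4$ in (G) and $\frac{LK}2(\beta-\log(1+\beta))$ in (W). This proves (3).

*Case $\lambda>1$ in (G).* The law $\mu_p$ is the corresponding law for $1/\lambda$, scaled by $1/\lambda$. So it has mean $1/\lambda$, and $-\int\log s\,d\mu_p=\log\lambda+1/(2\lambda)$.

Let $\hat U$ contain the $K$ leading eigenvectors, and put $q(u)=(1-1/u)_+$. At signal strength $u$, the estimator $q(u)\hat U\hat U^\top$ has limiting squared error $K(1-q(u)^2)$. The I-MMSE identity gives
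$$\limsup\frac{I(X_p;Y)}N\le\frac K4\int_0^\lambda(1-q(u)^2)\,du=\frac K2\Big(\log\lambda+\frac1{2\lambda}\Big).$$

Round the entries of $\hat U$ to multiples of $1/N$ and multiply by $\sqrt{q(\lambda)N}$ to obtain $m$. By (T5), we can choose $J$ from a $1/N$-net of the orthogonal group so that $\hat U^\top X_pJ/\sqrt N\to\sqrt{q(\lambda)}\,I_K$. Then $\bar X=(I-\hat U\hat U^\top)X_pJ+o_P(\sqrt N)$. Also $\|H\hat U\|\to0$, and $\Sigma_p^{-1}-H\to0$ on the orthogonal complement of $\hat U$. The second part of (3) follows. ∎

#### A.3.2 The probability of a high score

**Lemma 2.** *Fix $\phi$ and $R,\varepsilon>0$. There is $\delta>0$ such that the following hold for large $N$.*

*(a) $\mathbb P\{\ell_\phi(\Sigma,T)\ge\Phi_R(\phi)+\varepsilon\}\le e^{-n(R+\delta)}$ for every $T$ with spectrum in $\mathcal K$.*

*(b) $\mathbb P\{\ell_\phi(\Sigma,T_N)\ge\Phi_R(\phi)-\varepsilon\}\ge e^{-n(R-\delta)}$ for some such $T_N$.*

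*Proof.* If (a) fails, then along a subsequence the probability is at least $e^{-n(R+o(1))}$ and the spectral laws of $T$ converge to some $\nu$. Hence $\Lambda_\nu(t)\ge t(\Phi_R(\phi)+\varepsilon)-R$ for all $t>0$. This contradicts (1).

For (b), we first show that $\Lambda_\nu$ is differentiable on $(0,\infty)$. By (T3), we may use unitary rotations. For diagonal $B$, the quantity $\tau(BUSU^*)$ is an affine function of the eigenvalues of the leading minors. Its exponential tilts therefore define log-concave densities on the polytope in (T4). The variance bound gives
$$0\le t^2\frac{d^2}{dt^2}\Big[\frac1{N^2}\log\mathbb Ee^{N^2t\,\tau(BUSU^*)}\Big]\le\frac12 .$$
This extends to repeated eigenvalues by continuity. The limit is thus convex, with a locally Lipschitz derivative.

Choose $\nu$ and $v$ with $\Phi_R(\phi)-\varepsilon<v<\inf_t(R+\Lambda_\nu(t))/t$. Then $\Lambda_\nu'(t)>v$ for large $t$. If $\Lambda'_\nu(t)=v$ for some $t>0$, choose that $t$. Otherwise $\Lambda'_\nu>v$ everywhere, and we choose $t$ small. In both cases
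$$\Lambda'_\nu(t)\ge v,\qquad t\Lambda'_\nu(t)-\Lambda_\nu(t)<R .$$
Under the law tilted by $e^{nt\ell_\phi}$, differentiability and Chernoff's bound show that $\ell_\phi$ concentrates at $\Lambda'_\nu(t)$. Undoing the tilt proves (b). ∎

#### A.3.3 The future graph under a nearly Gaussian prior

For a law $\nu$ on $\mathcal K$ with mean $\bar\mu\le1$, put
$$f_\nu(q)=\frac{\lambda_f}4(1-q)^2-\frac12\int\chi_q\,d\nu,\qquad f_\nu'(q)=\frac{\lambda_f}2\Big(q-1-\int\psi_q\,d\nu\Big).$$
The derivative is strictly convex, nonpositive at $0$, and positive for $q\ge1$. Hence $f_\nu$ has the unique minimizer
$$q_\nu=\max\Big\{q\in[0,1]:q\le1+\int\psi_q\,d\nu\Big\}$$
on $[0,\infty)$. If $\bar\mu=1$, then $q_\nu>0$ exactly when $f''_\nu(0)<0$, that is, when $\lambda_f\int s^2d\nu>1$.

**Lemma 3.** *Let $m,T$ be deterministic, with $m^\top m/N\to(1-\bar\mu)I_K$, the spectrum of $T$ in $\mathcal K$, and its spectral law tending to $\nu$. Suppose $\mathrm{KL}(P_X\|\mathcal N(m,T))=o(N)$. Let $\Pi$ project onto the columns of $X$, and let $A=\sqrt{\lambda_f}\,\Pi+W$. Then*
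$$I(X;A)/N\to Kf_\nu(q_\nu),\qquad \mathbb E\|\Pi-\mathbb E[\Pi\mid A]\|_F^2\to K(1-q_\nu^2).$$

*Proof.* By (T2), couple $X$ with $X^g\sim\mathcal N(m,T)$ so that $\mathbb E\|X-X^g\|_F^2=o(N)$. Since $X^{g\top}X^g/N\to I_K$, the matrix $V=\sqrt N X(X^\top X)^{-1/2}$ also satisfies $\mathbb E\|V-X^g\|_F^2=o(N)$. Note that $VV^\top/N=\Pi$.

We verify (T6) for $V$. The entropy bound in (T2) gives
$$\mathbb EF_N(0,\Gamma)\to\frac12\operatorname{tr}\Gamma-\frac12\int\log\det(I+s\Gamma)\,d\nu .$$
For fixed parameters, $F_N$ is $C/\sqrt N$-Lipschitz in the standardized noise and in the realized signal $V$, on the ball of radius $\sqrt{NK}$. Replacing that signal by the projection of $X^g$ onto the ball changes $F_N$ by $o(1)$ in $L^2$. The Gaussian Poincaré inequality then gives $\operatorname{Var}F_N\to0$. On compact parameter sets, $F_N$ is $\frac12$-Hölder with a constant bounded in $L^2$. A finite net therefore makes the concentration uniform.

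We have $I(X;A)/N=K\lambda_f/4-\mathbb EF_N(\lambda_f,0)$. The supremum in (T6) separates over the eigenvalues $\gamma$ of $\Gamma$, so
$$\frac{I(X;A)}N\to K\min_{\gamma\ge0}\Big\{\frac{(\lambda_f-\gamma)^2}{4\lambda_f}+\frac12\int\log(1+\gamma s)\,d\nu\Big\}=Kf_\nu(q_\nu).$$
The minimizer is unique, so this limit has derivative $K(1-q_\nu^2)/4$ in $\lambda_f$. By I-MMSE, the left side is concave in $\lambda_f$, with derivative equal to a quarter of the squared error. Convergence of concave functions gives convergence of these derivatives. ∎

#### A.3.4 Refining an arbitrary summary

Let $M$ be any summary. Apply Proposition 1 to $S=I_K\otimes\Sigma$ and the variable $(M,m)$, with $k=\lceil\log N\rceil$. Draw the samples independently of everything else given $\Sigma$. We obtain
$$M^+=(M,m,Z_1,\dots,Z_j),\qquad T=\mathbb E[\Sigma\mid M^+].$$
We claim that
$$\mathbb E\,\mathrm{KL}\big(P_{X_fJ\mid M^+}\,\|\,\mathcal N(m,T)\big)=o(N). \tag{4}$$

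Put $\bar X=X_fJ-m$, and let $F$ be the log density ratio of $P_{Z_0\mid M^+}$ to $\mathcal N(0,T)$. The left side of (4) equals
$$\mathbb E\,\mathrm{KL}(P_{\bar X\mid M^+}\|P_{Z_0\mid M^+})+\mathbb EF(\bar X).$$
The first term is $o(N)$ by Lemma 1 and joint convexity of KL. Both densities defining $F$ are mixtures of centered Gaussians with spectra in $\mathcal K$, so $\|\nabla F(x)\|\le C\|x\|$. By Lemma 1 and (T2), couple $\bar X$ and $Z_0$ given $Y$, independently of $M^+$, so that $\mathbb E\|\bar X-Z_0\|_F^2=o(N)$. Then $\mathbb EF(\bar X)=\mathbb EF(Z_0)+o(N)$. Proposition 1 gives $\mathbb EF(Z_0)=o(N)$, which proves (4).

Pass to a subsequence along which the spectral law of $T$ converges in distribution to a random law $\nu$. Call $\nu$ a *limit spectrum*. Its mean is $\bar\mu$, because $\tau(T)=\tau(\Sigma)$. Along this subsequence,
$$\mathcal I_N(M^+)\to-\frac K2\,\mathbb E\!\int\log s\,d\nu,\quad \mathcal L_N(M^+)\to K\,\mathbb Ef_\nu(q_\nu),\quad \mathcal E_N(M^+)\to K\,\mathbb E(1-q_\nu^2). \tag{5}$$

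For the first limit, (4) and (T2) give $\mathbb E\operatorname{tr}(\bar X^\top T^{-1}\bar X)=NK+o(N)$. Expanding (4) then gives $h(X_fJ\mid M^+)=\frac K2\mathbb E\log\det(2\pi eT)+o(N)$. Removing $J$ changes this entropy by $O(\log N)$.

For the other two limits, apply Lemma 3 conditionally on $M^+$. Skorokhod representation makes its hypotheses hold almost surely, and bounded convergence applies. The rotation $J$ does not change $\Pi_f$.

#### A.3.5 Which limit spectra occur

**Upper bound.** We show that every limit spectrum of summaries of rate $R$ satisfies, for each convex $\phi\in C^1(\mathcal K)$,
$$\int\phi\,d\nu\le\Phi_R(\phi)\quad\text{almost surely}. \tag{6}$$
Let $\imath$ denote information density. By the chain rule,
$$\imath(\Sigma;M^+)\le-\log P(M,m)+\imath(\Sigma;Z_1,\dots,Z_j\mid M,m).$$
The first term is at most $nR+o_P(n)$ by counting values. The second has mean $O(N\log N)$, and its negative part has mean at most $1$, so it is $o_P(n)$.

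Take $\delta$ from Lemma 2(a). Changing measure to the product of the laws of $\Sigma$ and $M^+$ gives
$$\mathbb P\{\ell_\phi(\Sigma,T)\ge\Phi_R(\phi)+\varepsilon\}\le o(1)+e^{n(R+\delta/2)}e^{-n(R+\delta)}\to0 .$$
The score is bounded, and $\mathbb E[\ell_\phi(\Sigma,T)\mid M^+]=\tau\phi(T)$. This proves (6).

**Attainment.** Fix $\phi$, and take $T_N,\delta$ from Lemma 2(b). Draw $\lceil e^{n(R-\delta/2)}\rceil$ independent Haar rotations of $T_N$. With probability tending to one, some codeword scores at least $\Phi_R(\phi)-\varepsilon$. By averaging, a deterministic codebook has the same property.

Let $M$ index the best codeword $B_M$. Klein's trace inequality gives
$$\tau\phi(T)\ge\ell_\phi(T,B_M)=\mathbb E[\ell_\phi(\Sigma,B_M)\mid M^+]\ge\Phi_R(\phi)-\varepsilon-o_P(1).$$
Let $\varepsilon\to0$ slowly enough that these statements persist and the unused budget is at least $N^{3/2}$. Every resulting limit spectrum has $\int\phi\,d\nu=\Phi_R(\phi)$.

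It remains to store $M^+$ with finitely many symbols. Round the entries of each $Z_i$ to multiples of $N^{-2}$. On the cell containing $Z_i$, the log density of $\mathcal N(0,\Sigma)$ varies by $O(N^{-3/2}(1+\|Z_i\|_F))$. Comparison with the uniform law on the cell shows that rounding loses $O(k/N)$ nats about $Y$. Clipping the rounded entries to $[-N,N]$ loses a further $o(1)$, by Gaussian tails.

The resulting summary $M^-$ uses $O(N\log^2N)$ nats beyond $M$, so it has rate $R$. It satisfies $I(Y;M^+\mid M^-)=o(1)$. By the chain rule and Pinsker's inequality, all three criteria have the same limits for $M^-$ as for $M^+$.

#### A.3.6 Completion

Refinement can only improve the three criteria. Also, $\Phi_R$ is Lipschitz in the $C^1(\mathcal K)$ norm, because $\ell_\phi$ is. Hence (6) holds simultaneously for all $\chi_q$ and $\psi_q$.

Substituting (6) into (5) gives the converse bounds for $\mathcal I_N$ and $\mathcal L_N$. It also gives $q_\nu\le1+\Phi_R(\psi_{q_\nu})$. Thus $q_\nu\le q_R$, which is the converse for $\mathcal E_N$.

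For attainment, use $\phi=-\log$, then $\phi=\chi_q$ at a minimizing $q$, and then $\phi=\psi_{q_R}$. In the last case $q_R\le1+\int\psi_{q_R}d\nu$, so $q_\nu\ge q_R$.

Finally, let $\lambda<1$, so that $\bar\mu=1$. Over all limit spectra, the largest value of $q_\nu$ is $q_R$, and the largest value of $\int s^2d\nu$ is $\Phi_R(s^2)$. Since $q_\nu>0$ exactly when $\lambda_f\int s^2d\nu>1$, we obtain (2). ∎

### A.4 Proof of Theorem 2

We first reduce to $\varrho=1$ and $\lambda<1$. In (i), the case $\lambda>1$ follows from the scaling of $\mu_p$ in Lemma 1, which adds $\log\lambda$ to $\Phi_R(-\log)$.

For (ii) and (iii), let $1+v(R)$ be the value of $\Phi_R(s^2)$ at $\varrho=1$. Since $\ell_{s^2}(\Sigma,T)=\tau(\Sigma^2)-\tau((\Sigma-T)^2)$, its value at general $\varrho$ is $1+\varrho^4v(R)$. Thus (2) becomes
$$q_R>0\iff v(R)>\frac{1-\lambda_f}{\varrho^4\lambda_f}. \tag{7}$$
From now on $\mu=\mu_p$ is the law of the reciprocal of a semicircular variable with mean $1+\lambda$ and variance $\lambda$. Therefore
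$$\int\log s\,d\mu=-\frac\lambda2,\qquad \mathsf e(\mu)=\frac12\log\lambda-\frac14-\lambda .$$

#### A.4.1 A volume bound and its equality case

Let $\phi$ be $s^2$ or $-\log s$. Put
$$\Delta(A,T)=\tau\phi(A)-\ell_\phi(A,T),\qquad \Psi_\nu(t)=\Lambda_\nu(t)-t\int\phi\,d\mu.$$
Consider the measure $e^{-nt\Delta(A,T_N)}w(A)\,dA$ in the following two cases.

- For $\phi=s^2$, take $w=1$. The measure is proportional to the law of $T_N+\sqrt D\,W$, where $D=1/(2t)$. Its total mass is $\mathcal Z_ND^{N(N+1)/4}$.
- For $\phi=-\log s$ and $t=1/y>1$, take $w(A)=\det(A)^{-(N+1)/2}$ on $A\succ0$. The measure is proportional to a Wishart law with mean $T_N$ and $tN$ degrees of freedom. Its total mass does not depend on $T_N$. Rounding $tN$ to an integer changes the exponents below by $o(n)$.

In the second case, choose the interval in (T7) inside $(0,\infty)$. Lebesgue measure is rotation invariant, and $\Delta$ is Lipschitz in $N^{-1/2}\|\cdot\|_F$ on $\Omega_\delta$. Hence
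$$\int_{\Omega_\delta}e^{-nt\Delta(A,T_N)}w(A)\,dA=e^{n(\Psi_\nu(t)+O(\delta)+o(1))}\int_{\Omega_\delta}w(A)\,dA .$$
The left side is at most the total mass. If the associated random matrix has limiting spectral law $\mu$, the left side is asymptotic to the total mass, provided the interval in (T7) is large enough.

Now apply (T7). In the Wishart case, evaluate the total mass by using the same identity with $T_N=I$ and $\mathrm{MP}_y$ in place of $\mu$. With the values in (T8), we obtain
$$\Psi_\nu(t)\le-tD_t-R_t, \tag{8}$$
where $D_t$ and $R_t$ are as follows.

| $\phi$ | $D_t$ | $R_t$ |
|---|---|---|
| $s^2$ | $D=1/(2t)$ | $\frac12\log(\lambda/D)-\lambda$ |
| $-\log s$ | $\sum_j\frac{y^j}{j(j+1)}$ | $\frac12\log(\lambda/y)-\frac\lambda2-\sum_j\frac{y^j}{j(j+2)}$ |

Equality holds in (8) if $\nu$ solves the corresponding equation in (T8).

Let $R=R_{t_0}>0$. Choosing $t=t_0$ in (1) gives
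$$\Phi_R(\phi)\le\int\phi\,d\mu-D_{t_0}. \tag{9}$$
Direct differentiation shows that the right side of (8) has derivative $-D_t$. Suppose equality holds in (8) at some $t_0$ for some $\nu$. The convex function $\Psi_\nu$ then touches a smooth upper bound, so it lies above their common tangent:
$$\Psi_\nu(t)\ge-tD_{t_0}-R_{t_0}\quad\text{for all }t>0 .$$
Letting $t\downarrow0$ shows that $R_{t_0}\ge0$. When $R_{t_0}>0$, substituting into (1) shows that (9) is an equality.

#### A.4.2 Solving the convolution equations

We show that a solution $\nu$ exists when $D\le D_c$ or $y\le y_c$, respectively. Its support then lies in $\mathcal K$, because in either free model the variable with law $\nu$ is a conditional expectation of the variable with law $\mu$.

For $0<|g|<\lambda^{-1/2}$, the semicircular variable above has Cauchy transform $g$ at the point $Q(g)/g$. Consequently,
$$z=\frac g{Q(g)},\qquad G_\mu(z)=-p(g),\qquad \mathcal M_\mu(z)=-Q(g).$$
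The point $g=-1$ corresponds to $z=\infty$. For all nonreal $g$,
$$\operatorname{Im}z=\operatorname{Im}g\cdot\frac{1-\lambda|g|^2}{|Q(g)|^2}.$$
We also use that a polynomial $P$ with nonnegative coefficients satisfies $|\operatorname{Im}P(g)|\le P'(|g|)\,|\operatorname{Im}g|$.

**Additive case.** Let $r$ attain the maximum defining $D_c$. Put
$$\omega=z+Dp,\qquad \mathcal U=\{g:\operatorname{Im}g>0,\ |g|<r,\ \operatorname{Im}p(g)>0\}.$$
No boundary point of $\mathcal U$ is mapped into the upper half-plane $\mathbb C^+$:

- At real $g$, the value $\omega$ is real or infinite.
- If $\operatorname{Im}g>0$ and $\operatorname{Im}p=0$, then $|g|\ge\lambda^{-1/2}$, since $G_\mu$ has negative imaginary part on $\mathbb C^+$. So $\operatorname{Im}\omega=\operatorname{Im}z\le0$.
- If $|g|=r$, then $\operatorname{Im}\omega/\operatorname{Im}g\le-(\lambda r^2-1)/Q(r)^2+Dp'(r)\le0$.

Hence the number of preimages in $\mathcal U$, counted with multiplicity, is the same for all $\zeta\in\mathbb C^+$. Since $p'(-1)>0>p'(-1/\lambda)$, the only pole in $\overline{\mathcal U}$ is $-1$. It is simple with negative residue, so taking $\zeta$ large shows that the number of preimages is one.

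Let $g(\zeta)$ be the analytic inverse. The function $-p(g(\zeta))$ has negative imaginary part on $\mathbb C^+$. It extends to a neighborhood of infinity with real Taylor coefficients, and behaves there like $1/\zeta$. It is therefore $G_\nu$ for a compactly supported probability law $\nu$. By construction, $\nu$ solves the first equation in (T8).

**Multiplicative case.** Let $r$ attain the maximum defining $y_c$. Then $yQ(r)<1$, and $y<1/4$ because $Q(r)\ge4$. Put
$$\omega=\frac{z}{1-yQ},\qquad \mathcal U=\{g:\operatorname{Im}g>0,\ |g|<r,\ \operatorname{Im}Q(g)>0\}.$$
Again no boundary point is mapped into $\mathbb C^+$:

- At real $g$, the value $\omega$ is real or infinite.
- If $\operatorname{Im}g>0$ and $\operatorname{Im}Q=0$, then $\operatorname{Re}g=-(1+\lambda)/(2\lambda)$. There $Q<0$ and $|g|>\lambda^{-1/2}$, so $\operatorname{Im}\omega<0$.
- We have $1/\omega=(1-y)/g+1+\lambda+\lambda g-yP(g)$, where $P=(Q^2-1)/g$ has nonnegative coefficients. On $|g|=r$ this gives $\operatorname{Im}(1/\omega)/\operatorname{Im}g\ge(1/\omega)'(r)\ge0$. The last inequality is equivalent to $y\le y_c$.

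Since $yQ(r)<1$, the only pole in $\overline{\mathcal U}$ is again $-1$. As before, there is an analytic inverse $g(\zeta)$ on $\mathbb C^+$. The function $-Q(g(\zeta))$ is the Cauchy transform of a compactly supported probability law $\tilde\nu$.

On $(-1,0]$, the derivative $\omega'$ has the sign of $(1-\lambda g^2)(1-yQ)-y|g|QQ'$. This is positive, since $0<Q\le1-\lambda g^2$, $0<Q'\le2$ and $y<1/4$. So $g(\zeta)$ extends analytically, with real values, across $(-\infty,0]$, and $g(0)=0$. Thus $\tilde\nu$ is supported in $(0,\infty)$, and $\nu(ds)=\tilde\nu(ds)/s$ has mass $Q(0)=1$. Since $\mathcal M_\nu(\zeta)=-Q(g(\zeta))$, the law $\nu$ solves the second equation in (T8).

#### A.4.3 Completion

**Part (i).** The formula is the equality case of (9) for $\phi=-\log s$. Taking $r=1.7/\sqrt\kappa$ gives $y_c(\kappa)\ge\kappa/43$. The expression for $R$ decreases continuously in $y$ from $+\infty$. At $y=\kappa/43$ it is below $\frac12\log43<2$, so every $R\ge2$ is covered.

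**Part (ii).** For $\phi=s^2$, inequality (9) reads
$$v(R)\le\frac\lambda{1-\lambda}-\lambda e^{-2\lambda-2R},$$
with equality when $\lambda e^{-2\lambda-2R}\le D_c$. Combining this with (7) proves (ii).

**Part (iii).** Let $b=(1-\sqrt\lambda)^{-2}=\max\mathcal K$, and assume $b\ge8$. Constants in this part are absolute.

Let $\nu$ have variance $\sigma^2$. The limiting mean of $\ell_{s^2}(\Sigma,T_N)=2\tau(T_N\Sigma)-\tau(T_N^2)$ is at most $1-\sigma^2$. As a function of the rotation defining $\Sigma$, the score is $4b(\sigma+o(1))/\sqrt N$-Lipschitz. An $L$-Lipschitz function on $SO(N)$ is subgaussian with variance proxy $CL^2/N$ (Meckes, 2019). Therefore
$$\Lambda_\nu(t)\le t(1-\sigma^2)+Ct^2b^2\sigma^2 .$$
Choosing $t=1/(Cb^2)$ gives $v(R)\le Cb^2R$.

For the reverse bound, the square-root edge of the semicircle gives $\mu([b/2,b])\ge cb^{-3/2}$. Fix $0<\eta<cb^{-3/2}$. Let $P_0$ project onto the top $j=\lfloor\eta N\rfloor$ eigenvectors of $\Sigma$, so that $\Sigma\succeq(b/2)P_0$ for large $N$.

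Projectors of rank $j$ have a $\frac12$-net in operator norm of size $C^{jN}$ (Szarek, 1982). By homogeneity, any fixed such projector $P$ satisfies $\|P-P_0\|\le\frac12$ with probability at least $e^{-C\eta n}$. On this event $\tau(P\Sigma)\ge\eta b/4$. The matrix $T=I+(b/4-1)P$ has spectrum in $\mathcal K$ and then satisfies
$$\ell_{s^2}(\Sigma,T)\ge1+\eta(b/4-1)^2-o(1).$$
Lemma 2(a) forces $v(C\eta)\ge\eta(b/4-1)^2$.

We conclude that $v(R)\asymp b^2R$ for $R\le cb^{-3/2}$. The right side of (7) is fixed, and $b^{-2}\ll b^{-3/2}$ as $\lambda\uparrow1$. Hence $R^\star\asymp b^{-2}\asymp(1-\lambda)^4$. ∎
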